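# Error bound convergence rates of projection and proximal methods with memory: the exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Lipschitzian error bound with constant $\kappa$, the classical projection and proximal methods for monotone variational inequalities need $O(\kappa^2\log(1/\varepsilon))$ iterations to reduce the distance to the solution set by the factor $\varepsilon$. We ask how far this can be improved by deterministic methods that keep the classical trial points (forward or proximal steps with bounded stepsize) and never increase this distance on any monotone problem, but may use all past information. We show that the exponent 2 can be lowered to $4/3$, and no further when the dimension is unrestricted. A damped projection onto the accumulated cuts needs $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations. On a suitable linear equation, no method of the class improves on this by more than a factor of order $(\log\kappa)^{1/3}$. Under a Hölderian error bound of order $\beta\in(1,3)$, the damped projection gives the distance estimate $O(k^{-(7-\beta)/(8(\beta-1))})$. For proximal steps followed by corrections that are Fejér monotone with respect to the cuts, an explicit example shows that this rate is optimal, and that for $\beta\ge3$ the classical rate cannot be improved.

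**Key words.** Variational inequality, error bound, Fejér monotonicity, cutting planes, lower complexity bound

## 1. Introduction

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$ be monotone and Lipschitz-continuous with modulus 1. The variational inequality problem VIP$(F,C)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Its solution set $S$ is assumed nonempty. Put
$$d(x)=\operatorname{dist}(x,S),\qquad R(x)=\|x-P_C[x-F(x)]\|,$$
where $P_C$ is the projection onto $C$, and write $d_k=d(x^k)$. We consider problems that satisfy the error bound
$$d(x)^\beta\le\kappa R(x)\quad\text{for all }x\in C\text{ with }R(x)\le\delta, \tag{1}$$
where $\beta\ge1$, $\kappa\ge1$ and $\delta\in(0,\infty]$.

Solodov [19], extending work of Tseng [23], analyzed iterations $x^{k+1}=T_2(x^k;T_1(x^k))$, in which $T_1$ produces a trial point and $T_2$ uses it to update the iterate. For the extragradient, proximal point and related methods, his main hypothesis reads
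$$d_k^2-d_{k+1}^2\ge c_1\|x^k-T_1(x^k)\|^2 . \tag{2}$$
When $\beta=1$, his theorem shows that these methods reduce $d_k$ by the factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ iterations. When $\beta>1$, it gives
$$d_k=O\big(k^{-1/(2(\beta-1))}\big). \tag{3}$$

Faster methods are now known. Restarted anchoring and averaging schemes replace $\kappa^2$ by $\kappa$ and double the exponent in (3); see [1,6,12,16] and Section 5.3. These schemes give up the decrease of $d_k$ at every step, which underlies (2). We ask how much can be gained if the decrease and the usual trial points are kept, while $T_2$ is replaced by an arbitrary rule with unlimited memory. For lower bounds it is enough to specify the methods when $C=\Re^n$.

**Definition 1.** Fix $\hat\eta>0$. At iteration $k$, a *method* obtains the values of $F$ at $x^k$, at finitely many points $x^k-\eta F(x^k)$, and at no more than one proximal point $(I+\eta F)^{-1}(x^k)$. All stepsizes $\eta$ lie in $[0,\hat\eta]$. The stepsizes and the next iterate $x^{k+1}\in\Re^n$ are arbitrary deterministic functions of all points and values seen so far. It is a *descent method* if $d_{k+1}\le d_k$ for all $k$, for every starting point and every monotone 1-Lipschitz $F$ that has a zero.

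A descent method may be tuned to a given $\kappa$, but it must not increase the distance on other problems either. Our results are the following.

- **Lipschitzian error bounds.** A simple method satisfying (2) needs $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations, for any $C$ and without uniqueness of the solution (Theorem 1(a)). In large dimension, every descent method needs at least order $\kappa^{4/3}(\log\kappa)^{-1/3}\log(1/\varepsilon)$ iterations (Theorem 2).
- **Hölderian error bounds.** Put
$$p=\frac{\max\{7-\beta,\,4\}}{8(\beta-1)} . \tag{4}$$
For $1<\beta<3$, the same method gives $d_k=O(k^{-p})$, which is faster than (3) (Theorem 1(b)). For $\beta\ge3$, $p$ is the exponent in (3). For all $\beta>1$, the exponent $p$ is optimal among methods that correct a proximal step by a move that is Fejér monotone with respect to the cuts (Theorem 3). For arbitrary descent methods we prove only that the exponent cannot exceed $3/(4(\beta-1))$ (Corollary 1).

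Sublinear estimates like (3) for averaged iterations appear in [4]. The closest lower bounds we know concern either special recursions or methods with no descent requirement. The first group includes the relaxed proximal point method [8], stationary linear methods [7] and negative momentum [25]. The second includes Krylov-type methods [2,9,15,18], for which the complexity on linear problems is of order $\kappa$. From this second group we take the idea of choosing a spectral measure and applying complex analysis. To get beyond $\kappa$, we exploit a positivity property forced by descent.

Projection onto accumulated cuts is a classical device [3,11], and a benefit from retained cuts in piecewise smooth minimization was recently shown in [13]. We are not aware of an earlier result in which it improves the order of the estimates of [19,23].

Section 2 proves the upper estimates and Section 3 the lower bound. Section 4 contains the example, and Section 5 relates the results to known algorithms. We write $u\lesssim v$ if $u\le Av$, and $u=O(v)$ if $|u|\le Av$. The parameters on which the constant $A$ may depend are stated in each section.

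## 2. Convergence rate estimate

Fix $\eta>0$ and $\sigma\in[0,1)$, and let $N_C$ be the normal cone operator. Given $x^k$, find $y^k$ and $v^k$ such that
$$v^k\in\eta(F+N_C)(y^k),\qquad \|v^k+y^k-x^k\|\le\sigma\|y^k-x^k\| . \tag{5}$$
This is the relative error criterion of [20]. It holds for the exact proximal point and for the explicit step of Section 5.2. By monotonicity, the nested polyhedra
$$K_k=\{u\mid\langle v^j,u-y^j\rangle\le0,\ j=0,\dots,k\}$$
contain $S$. With $\theta_k\in[0,1]$, set
$$w^k=x^k-v^k,\qquad z^k=P_{K_k}[w^k],\qquad x^{k+1}=(1-\theta_k)w^k+\theta_kz^k . \tag{6}$$
The choice $\theta_k=0$ gives the classical method.

For $u\in K_k$ we have
$$\|w^k-u\|^2=\|x^k-u\|^2-2\langle v^k,y^k-u\rangle+\|v^k+y^k-x^k\|^2-\|y^k-x^k\|^2$$
and $\|z^k-u\|^2\le\|w^k-u\|^2-\|w^k-z^k\|^2$. By convexity of the squared norm,
$$\|x^k-u\|^2-\|x^{k+1}-u\|^2\ge2\langle v^k,y^k-u\rangle+(1-\sigma^2)\|x^k-y^k\|^2+\theta_k\|w^k-z^k\|^2 . \tag{7}$$
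All three terms on the right are nonnegative. In particular, (2) holds with $y^k$ as the trial point. We shall also use the standard fact that $R(y)\le\|g\|$ whenever $g\in(F+N_C)(y)$.

In this section, implicit constants depend only on $\sigma$ and $\eta$.

**Theorem 1.** *Suppose that* (1) *holds and that $\{x^k\}$ is generated by* (5), (6).

(a) *Let $\beta=1$. There is $A$, depending only on $\sigma$ and $\eta$, with the following property. Let $\theta_k=1/m$ for all $k$, where $m\ge A\kappa$ is an integer. Then $d_k\to0$, and whenever $d_k\le\delta m/A$,*
$$d_{k+j}\le2^{\,1-j/(Am^{4/3})}\,d_k\quad\text{for all }j\ge0 .$$

(b) *Let $1<\beta<3$ and $\theta_k=\min\{1,\Theta k^{-3/4}\}$, where $\Theta$ is sufficiently large in terms of $\sigma,\eta,\beta$. Then $d_k\le A'k^{-p}$ for all $k\ge1$. The constant $A'$ depends only on $\sigma,\eta,\beta,\Theta,\kappa,\delta$ and an upper bound for $d_0$.*

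Both parts follow from one estimate.

**Lemma 1.** *There is $A_0\ge1$, depending only on $\sigma$ and $\eta$, such that the following holds under* (1). *Let $k\ge0$, $N\ge1$ and $m\ge A_0\max\{1,d_k/\delta\}$ be integers, and let $1/(4m)\le\theta_j\le1/m$ for $k\le j<k+N+3m$. If $\beta>1$, put $r=(A_0\kappa/m)^{1/(\beta-1)}$. If $\beta=1$, assume that $m\ge A_0\kappa$ and put $r=0$. Then*
$$d_{k+N+3m}^2\le A_0\left(\frac{m^{4/3}}{N}\,d_k^2+m^{1/3}r^2\right). \tag{8}$$

*Proof.* We study sums of consecutive errors. The cuts force such sums to keep growing with the number of terms, whereas the error bound makes them stop growing.

Shift the indices so that $k=0$, and put $D=d_0^2$ and $p^t=P_S[x^t]$. Define vectors in $(\Re^n)^N$, with components indexed by $t=0,\dots,N-1$, by
$$X_j=(x^{t+j}-p^t)_t\quad(0\le j\le3m),\qquad Z=(z^{t+3m-1}-p^t)_t,$$
$$Y_j=(y^{t+j}-p^t)_t,\quad V_j=(v^{t+j})_t,\quad W_j=(w^{t+j}-x^{t+j+1})_t\quad(0\le j<3m).$$
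Then $X_j-X_{j+1}=V_j+W_j$. Summing (7) with $u=p^0$, and using $\|v^i\|\le2\|x^i-y^i\|$ and the bounds on $\theta_i$, we obtain
$$\|X_j-Y_j\|^2+\|X_j-X_{j+1}\|^2\lesssim D,\qquad\|W_j\|^2\le D/m,\qquad\|Z-X_{3m}\|^2\le4mD . \tag{9}$$
Next, (7) with $u=p^t$ and a telescoping sum give
$$0\le2\langle V_j,Y_j\rangle\le\|X_j\|^2-\|X_{j+1}\|^2,\qquad\|X_j\|^2\ge\sum_td_{t+j}^2\ge\|X_0\|^2-3mD . \tag{10}$$
Since the sets $K_i$ are nested, (7) with $u=z^{t+3m-1}$ shows that
$$\|X_j-Z\|\text{ is nonincreasing in }j . \tag{11}$$

Let $\Gamma_l$ be the maximum of $\|\sum_{j\in I}X_j\|^2$ over all intervals $I\subset\{0,\dots,3m\}$ with at most $l$ elements. Put
$$\Gamma=\Gamma_{3m+1},\qquad E=\Gamma/m+m^2D .$$

*Step 1: the inner products depend essentially only on the lag.* For $0\le h\le3m$, define
$$\rho(h)=\langle X_{3m-h},X_{3m}\rangle,\qquad\Psi(h)=\rho(0)+2\sum_{i=1}^h\rho(i).$$
We have $\|X_i-X_{i+h}\|^2=\sum_{s=i}^{i+N-1}\|x^s-x^{s+h}\|^2$, and each term is at most $4D$. Changing $i$ therefore changes this sum by $O(mD)$. By (10), the numbers $\|X_j\|^2$ also differ by $O(mD)$. Hence $\langle X_i,X_j\rangle=\rho(|i-j|)+O(mD)$. For every interval $I$ with $J$ elements, it follows that
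$$\Big\|\sum_{j\in I}X_j\Big\|^2=\sum_{h=0}^{J-1}\Psi(h)+O(m^3D). \tag{12}$$

*Step 2: use of the cuts.* By (11), the sequence
$$\hat\Psi(h)=\rho(0)+\sum_{i=1}^h\big(\|Z\|^2+\|X_{3m}\|^2-\|X_{3m-i}-Z\|^2\big)$$
is concave. By (9) and (10),
$$\hat\Psi(h)-\Psi(h)=2\Big\langle Z-X_{3m},\sum_{i=1}^hX_{3m-i}\Big\rangle+O(m^2D)=O\big(\sqrt{mD\Gamma}+m^2D\big)=O(E).$$
By (12), all partial sums of $\Psi$ are $O(mE)$. So the mean of $\hat\Psi$ over any $m$ consecutive arguments is $O(E)$.

For $0\le h\le m$ and $0\le i,j<m$, concavity gives
$$\hat\Psi(h)\le\hat\Psi(h+i)+\hat\Psi(h+j)-\hat\Psi(h+i+j).$$
Averaging over $i$ and $j$, and then using (12), we obtain
$$\Psi(h)\lesssim E\quad(0\le h\le m),\qquad\Gamma_l\lesssim\frac lm\,\Gamma+m^3D\quad(1\le l\le m). \tag{13}$$

*Step 3: use of the error bound.* By (7), there is $A_1\lesssim1$ such that $\|y^{t+j}-p^t\|\le A_1\eta\sqrt D$ for all $t,j\ge0$. Let $l\in\{1,\dots,m\}$ satisfy
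$$l\ge A_1\sqrt D/\delta,\qquad\eta l\ge m/A_0 . \tag{14}$$
We claim that, with a constant independent of $l$ and $A_0$,
$$\Gamma\lesssim\Gamma_l+m^3D+m^2Nr^2 . \tag{15}$$

Intervals with at most $2l$ elements contribute at most $4\Gamma_l$. Let $I=\{i_1,\dots,i_2\}$ be longer. Let $\phi$ be the mean of the indicator functions of the intervals $[i_1+i,\,i_2-i)$, $i=0,\dots,l-1$. Then
$$\Big\|\sum_{j\in I}X_j-\sum_j\phi_jX_j\Big\|\le2\sqrt{\Gamma_l}. \tag{16}$$
Also $l\sum_j\phi_j(X_j-X_{j+1})=\sum_{i<l}(X_{i_1+i}-X_{i_2-i})$, so (9) gives
$$l\,\Big\|\sum_j\phi_jV_j\Big\|\le2\sqrt{\Gamma_l}+3\sqrt{m^3D}. \tag{17}$$

Put $\Phi=\sum_j\phi_j\le3m$. Let $\bar X$, $\bar Y$ and $\bar y^t$ be the means of $X_j$, $Y_j$ and $y^{t+j}$ with weights $\phi_j/\Phi$. Since $F+N_C$ is maximal monotone, there is $q^t\in C$ with
$$(\bar y^t-q^t)/l\in\eta(F+N_C)(q^t),\qquad\|q^t-p^t\|^2+\|\bar y^t-q^t\|^2\le\|\bar y^t-p^t\|^2 .$$
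Put $Q=(q^t-p^t)_t$, so that $\|Q\|\le\|\bar Y\|$. Monotonicity gives $\langle lV_j-(\bar Y-Q),Y_j-Q\rangle\ge0$. As in ergodic estimates (cf. [14]), we sum these inequalities with weights $\phi_j$. By (10) and (17),
$$\Phi\|\bar Y-Q\|^2\lesssim m^2D+\big(\sqrt{\Gamma_l}+\sqrt{m^3D}\big)\|\bar Y\| . \tag{18}$$

By (14), $R(q^t)\le\|\bar y^t-q^t\|/(\eta l)\le\delta$. Thus (1) gives $d(q^t)^\beta\le(A_0\kappa/m)\|\bar y^t-q^t\|$, and hence $d(q^t)\le\max\{r,\|\bar y^t-q^t\|\}$. With $\mathcal S=\prod_t(S-p^t)$, this yields
$$\operatorname{dist}(\bar Y,\mathcal S)\le2\|\bar Y-Q\|+r\sqrt N .$$

For $U\in\mathcal S$, (10) gives $\|X_j-U\|^2-\|X_j\|^2\ge-3mD$. The left side is affine in $X_j$, so the inequality holds for $\bar X$ too. Since $\|\bar X-\bar Y\|^2\lesssim D$, we conclude that
$$\|\bar Y\|^2\lesssim\|\bar Y-Q\|^2+Nr^2+mD .$$
Multiply by $\Phi^2$ and use (18). For $\tau=\Phi\|\bar Y\|$ we get
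$$\tau^2\lesssim\big(\sqrt{\Gamma_l}+\sqrt{m^3D}\big)\tau+m^3D+m^2Nr^2 .$$
Therefore $\tau^2\lesssim\Gamma_l+m^3D+m^2Nr^2$. Together with (16) and $\Phi^2\|\bar X-\bar Y\|^2\lesssim m^2D$, this proves (15).

*Step 4: conclusion.* By (13) and (15), there is $A_2$ with $1\le A_2\lesssim1$ such that
$$\Gamma\le A_2\Big(\frac lm\,\Gamma+m^3D+m^2Nr^2\Big).$$
Take $l=\lfloor m/(2A_2)\rfloor$. If $A_0\ge\max\{2A_2,4A_1A_2,4A_2/\eta\}$, then $l\ge m/(4A_2)$ and (14) holds. The term with $\Gamma$ on the right can be absorbed, and we obtain $E\lesssim m^2D+mNr^2$.

On the other hand, (9) and (10) give
$$\rho(i)\ge\|X_{3m}\|^2-\tfrac12\|X_{3m}-X_{3m-i}\|^2\ge Nd_{N+3m}^2-O(i^2D).$$
With $h=\lceil m^{2/3}\rceil$, the first inequality in (13) now yields
$$Nd_{N+3m}^2\lesssim h^2D+E/h\lesssim m^{4/3}D+m^{1/3}Nr^2 .$$
The implicit constant does not depend on $A_0$, so (8) holds for $A_0$ large enough. ∎

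*Proof of Theorem 1.* (a) By (7), $x^k-y^k\to0$ and $v^k\to0$. Hence $R(y^k)\to0$, and (1) gives $d_k\to0$. Take $A=8A_0$ and $N=\lceil4A_0m^{4/3}\rceil$. Once $d_k\le\delta m/A$, Lemma 1 shows that the distance is halved every $N+3m\le Am^{4/3}$ iterations.

(b) Let $\Theta^{4/3}\ge12A_0(p+2)$. Given $k$, put $m=\lfloor k^{3/4}/\Theta\rfloor$ and $N=\lceil8A_0m^{4/3}\rceil$. There is $k_0$, depending only on the listed quantities, such that for $k\ge k_0$ we have $m\ge A_0\max\{1,d_0/\delta\}$ and $1/(4m)\le\theta_j\le1/m$ for $k\le j\le2k$.

Since $N+3m\le12A_0m^{4/3}\le k/(p+2)$, Lemma 1 can be applied at least $p+1$ times in succession between $k$ and $2k$. Each application replaces a distance $d$ by at most $\max\{d/2,\sqrt{2A_0}\,m^{1/6}r\}$. As $\frac18-\frac{3}{4(\beta-1)}=-p$, we obtain
$$d_{2k}\le\max\{2^{-p-1}d_k,\ A''k^{-p}\}\qquad(k\ge k_0),$$
where $A''$ depends only on the listed quantities. So $k^pd_k$ is bounded along $k=2^ik_0$. The claim follows because $d_k$ is nonincreasing. ∎

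## 3. A lower bound for descent methods

In this section $C=\Re^n$, so that $R(x)=\|F(x)\|$. We put $H=2+\hat\eta$, and implicit constants depend only on $H$.

**Theorem 2.** *There are $a,A>0$, depending only on $\hat\eta$, such that for every $\kappa\ge A$ and $N\ge1$ there exist a dimension $n$, a monotone $n\times n$ matrix $M$ and a unit vector $b$ with the following properties. First, $\|x\|/\kappa\le\|Mx\|\le\|x\|/2$ for all $x$, so that $F(x)=Mx$ satisfies* (1) *with $\beta=1$ and $\delta=\infty$. Second, every descent method applied to $F$ and started at a multiple of $b$ satisfies*
$$d_k\ge a\exp\Big(-A\,k\,\frac{(\log\kappa)^{1/3}}{\kappa^{4/3}}\Big)\,d_0,\qquad0\le k\le N. \tag{19}$$

Thus, for $\varepsilon\le a^2$, the worst-case number of iterations is at least $(2A)^{-1}\kappa^{4/3}(\log\kappa)^{-1/3}\log(1/\varepsilon)$.

We begin by showing that descent restricts the direction of a step.

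**Lemma 2.** *Let $M$ be nonsingular, with $\langle Mx,x\rangle=2\|Mx\|^2$ for all $x$. Apply a descent method to $F(x)=Mx$, and suppose that the points $u^1,\dots,u^l$ evaluated in iterations $0,\dots,k$ are nonzero. Then $x^k-x^{k+1}$ is a nonnegative combination of $Mu^1,\dots,Mu^l$.*

*Proof.* Take any $z$ with $\langle Mu^i,z\rangle\le0$ for all $i$. Then $\langle Mu^i,u^i-z\rangle>\|Mu^i\|^2$, and in particular $z\ne u^i$. Put $\tilde F(u^i)=Mu^i$ and $\tilde F(z)=0$. Distinct points $u,u'$ of this finite set satisfy
$$\langle\tilde F(u)-\tilde F(u'),u-u'\rangle>\|\tilde F(u)-\tilde F(u')\|^2 .$$
So $I-2\tilde F$ has Lipschitz modulus less than 1 on the set. By Kirszbraun's theorem [10], it extends to $\Re^n$ with the same modulus. The corresponding extension of $\tilde F$ is monotone and 1-Lipschitz, and $z$ is its only zero.

Proximal points are unique, so the method sees the same data for $\tilde F$ as for $F$ through iteration $k$. It therefore produces the same $x^{k+1}$, and descent gives $\|x^{k+1}-z\|\le\|x^k-z\|$. Replacing $z$ by $\lambda z$ and letting $\lambda\to\infty$, we get $\langle x^k-x^{k+1},z\rangle\le0$. The Farkas lemma completes the proof. ∎

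Let $\mathcal R_e$ be the set of rational functions $P(\zeta)/\prod_{j=1}^e(1-h_j\zeta)$, where $P$ is a real polynomial of degree at most $e$ and $h_j\in[2,H]$. These sets increase with $e$. We write $\mathrm i$ for the imaginary unit.

**Lemma 3.** *Let $0<\mu\le\omega\le1/(16H)$ and $\chi=\mu^2/\omega+\omega^2\log(1/\omega)$. There is a probability measure $\nu$ on $[\mu,\infty)$, with infinite support, that has the following property. Let $q\in\mathcal R_{3k}$ have nonnegative Taylor coefficients and $q(0)=1$. Put $t=\omega^{-1}\log q(\omega)$, and suppose that*
$$\log q(\lambda)\le t\lambda(1+2H\lambda)\qquad\text{for }\omega\le\lambda\le1/(2H). \tag{20}$$
*Then $-\log\int|q(\mathrm i\xi)|^2\,d\nu(\xi)\lesssim1+k\chi$.*

*Proof.* We take $\nu=(\nu_1+\nu_2)/2$, where the probability measures $\nu_1,\nu_2$ are defined below and depend only on $\mu,\omega,H$. We may assume that $\int|q(\mathrm i\xi)|^2d\nu\le1$.

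Define
$$\Pi(s)=\tfrac12\big(q(\zeta)^2+q(-\zeta)^2\big),\qquad\zeta^2=s^2-\mu^2 .$$
The right side is even in $\zeta$, so $\Pi$ is a rational function of $s$. It is bounded at infinity. Put $s_0=\sqrt{\omega^2+\mu^2}\le\sqrt2\,\omega$ and $\xi(\tau)=\sqrt{\tau^2+\mu^2}$. Then
$$\Pi(s_0)\ge\tfrac12e^{2t\omega},\qquad|\Pi(\mathrm i\tau)|\le|q(\mathrm i\xi(\tau))|^2\ \ (\tau\in\Re),\qquad|\Pi(s)|\le q(|\zeta|)^2\ \ (|\zeta|<1/H). \tag{21}$$

*Step 1: a bound for $t$.* Let $\nu_1$ be the image of the Poisson measure $s_0\,d\tau/(\pi(s_0^2+\tau^2))$ under $\xi(\cdot)$. In the closed right half-plane, $\Pi$ has at most $6k$ poles $s_j$, counted with multiplicity. They are real and at least $1/H$.

The function $\Pi(s)\prod_j(s_j-s)/(s_j+s)$ is bounded and holomorphic in this half-plane. Its Poisson representation at $s_0$, together with (21), gives
$$\tfrac12e^{2t\omega}\Big(\frac{1-Hs_0}{1+Hs_0}\Big)^{6k}\le\int|q(\mathrm i\xi)|^2d\nu_1\le2 .$$
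Hence $t\lesssim k+1/\omega$. Since $\chi\le2\omega$,
$$t\chi\lesssim1+k\chi. \tag{22}$$

*Step 2: a rectangle.* Define $Y>0$ by $\sqrt2\,s_0\cosh Y=1/(4H)$. Then
$$e^{-Y}\le8H\omega\le\tfrac12,\qquad Y\le\log(1/\omega).$$
Let $\varpi$ be the harmonic measure of the rectangle $\{x+\mathrm iy\mid0<x<\pi/2,\ |y|<Y\}$ at its center $\pi/4$; see [17] for this notion.

For the infinite strip $0<x<\pi/2$, the harmonic measure at $\pi/4$ has density $1/(\pi\cosh2y)$ on each boundary line. This density dominates $\varpi$ on the vertical sides. By symmetry, at each point of the horizontal sides the strip's harmonic measure of the boundary set $\{|y|\ge Y\}$ is at least $1/2$. By the maximum principle, the horizontal sides have total $\varpi$-measure at most
$$8\int_Y^\infty\frac{dy}{\pi\cosh2y}\le\frac8\pi e^{-2Y}.$$
This is $O(\omega^2)$, and it is less than $2/3$. By symmetry, the left side has measure at least $1/6$.

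Let $\nu_2$ be the image, under $y\mapsto\xi(\sqrt2\,s_0\sinh y)$, of the normalized restriction of $\varpi$ to the left side.

*Step 3: the estimate.* Put
$$g(w)=\Pi(s)e^{-2ts},\qquad s=\sqrt2\,s_0\sin w .$$
On the closed rectangle, $\operatorname{Re}s\ge0$, $|s|\le1/(4H)$ and $|\zeta|\le1/(2H)$. So $g$ is holomorphic near it. Relations (20) and (21) give the following bounds.

- At the center, $s=s_0$ and $\log|g|\ge-\log2-2t(s_0-\omega)\ge-\log2-t\mu^2/\omega$.
- On the left side, $s=\mathrm i\tau$ with $\tau=\sqrt2\,s_0\sinh y$, and $|g|\le|q(\mathrm i\xi(\tau))|^2$.
- On the right side, $s=\sqrt2\,s_0\cosh y$ and $\omega\le|\zeta|\le s$. Hence $\log|g|\le4Hts^2\le16Ht\omega^2\cosh2y$.
- On the horizontal sides, $\log|g|\le2\log q(1/(2H))\le t$.

Since $\log|g|$ is subharmonic, its value at the center is at most its integral against $\varpi$. The right side contributes at most $O(t\omega^2Y)$, and the horizontal sides at most $O(t\omega^2)$. Therefore
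$$-\int\log|q(\mathrm i\xi)|^2\,d\nu_2\lesssim1+t\chi .$$
Jensen's inequality, (22) and $\nu\ge\nu_2/2$ give the claim. ∎

*Proof of Theorem 2.* Take $\mu=2/\kappa$ and $\omega=(\mu^2/\log(1/\mu))^{1/3}$. For large $\kappa$, Lemma 3 applies and
$$\chi\lesssim\kappa^{-4/3}(\log\kappa)^{1/3}.$$

*The problem.* Consider the functions $\xi\mapsto|q(\mathrm i\xi)|^2$ with $q\in\mathcal R_{3N}$ and $\int|q(\mathrm i\xi)|^2d\nu=1$. Since $\nu$ has infinite support, the coefficients of their numerators are bounded. These functions therefore form a compact set in the supremum norm. Weak convergence of probability measures is uniform on such a set. Hence there is a finitely supported probability measure $\hat\nu$ on $[\mu,\infty)$ such that
$$\int|q(\mathrm i\xi)|^2d\hat\nu\ge\frac12\int|q(\mathrm i\xi)|^2d\nu\qquad\text{for all }q\in\mathcal R_{3N}. \tag{23}$$

Let $B$ be block diagonal, with one block $\begin{pmatrix}0&-\xi\\ \xi&0\end{pmatrix}$ for each atom $\xi$ of $\hat\nu$. Let $b$ have squared norm $\hat\nu(\{\xi\})$ in that block. Then
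$$\|q(-B)b\|^2=\int|q(\mathrm i\xi)|^2d\hat\nu. \tag{24}$$
Put $M=(B^{-1}+2I)^{-1}$. Since $B^{-1}$ is skew-symmetric, $\langle Mx,x\rangle=2\|Mx\|^2$. So $M$ is monotone and $\|M\|\le1/2$. Moreover, $\|M^{-1}\|\le\kappa/2+2\le\kappa$, and $M$ has no real eigenvalue.

*The iterates.* Let $\varphi(\zeta)=\zeta/(1-2\zeta)$, so that $-M=\varphi(-B)$. If $u$ is evaluated in iteration $j$, then $-Mu=\psi(-B)x^j$, where
$$\psi=\varphi+\eta\varphi^2\qquad\text{or}\qquad\psi=\frac{\zeta}{1-(2+\eta)\zeta}.$$
The first case is a forward step, with $\eta=0$ for $x^j$ itself, and the second is a proximal step. In both cases the Taylor coefficients of $\psi$ lie between those of $\zeta$ and those of $\zeta/(1-H\zeta)$.

Assume $x^0\ne0$. We prove by induction on $k\le N$ that (19) holds and that $x^k=q_k(-B)x^0$, where $q_0=1$ and
$$q_{k+1}=q_k+\sum_ic_i\,\psi_i\,q_{j_i},\qquad c_i\ge0. \tag{25}$$
The sum is over the points evaluated so far, $j_i\le k$ is the iteration of the $i$th point, and the $c_i$ may depend on $k$.

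If the claim holds up to $k$, then $x^0,\dots,x^k$ are nonzero by (19). So are the trial points, because $M$ has no real eigenvalue. Lemma 2 then gives (25).

It remains to check that $q_{k+1}$ satisfies the hypotheses of Lemma 3. Its Taylor coefficients are nonnegative and $q_{k+1}(0)=1$. The functions $\psi$ of one iteration are bounded at infinity and have a common denominator $(1-2\zeta)^2(1-h\zeta)$ with $h\in[2,H]$. So $q_{k+1}\in\mathcal R_{3(k+1)}$.

To verify (20), fix $\lambda\in[\omega,1/(2H)]$ and put $\gamma=\lambda/(\omega(1-H\lambda))\ge1$. Then $\psi_i(\lambda)\le\gamma\omega\le\gamma\psi_i(\omega)$. The numbers $Q_j=q_j(\omega)$ are nondecreasing. If $q_j(\lambda)\le Q_j^\gamma$ for $j\le k$, then
$$q_{k+1}(\lambda)\le Q_k^\gamma+\gamma Q_k^{\gamma-1}\sum_ic_i\psi_i(\omega)Q_{j_i}=Q_k^\gamma+\gamma Q_k^{\gamma-1}(Q_{k+1}-Q_k)\le Q_{k+1}^\gamma .$$
So this inequality holds for every index. It implies (20), since $1/(1-H\lambda)\le1+2H\lambda$. Lemma 3, (23) and (24) now give (19) for $k+1$. ∎

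**Corollary 1.** *Let $\beta>1$. For every large $N$ there are a monotone 1-Lipschitz equation satisfying* (1) *with $\kappa=4$, $\delta=1/4$, and a point $x^0$ with $d_0\le1$, such that every descent method has*
$$d_N\ge a'\,(N^3\log N)^{-1/(4(\beta-1))}.$$
*Here $a'>0$ depends only on $\hat\eta$.*

*Proof.* Take $M$ and $b$ from Theorem 2, with constant $\kappa'=(N^3\log N)^{1/4}$. Let $\mathcal B$ be the ball about the origin with radius $\varrho$, where $(2\varrho)^{\beta-1}=1/\kappa'$. Put $F(x)=Mx+\frac12(x-P_{\mathcal B}[x])$.

The two terms have nonnegative inner product, so $\|F(x)\|$ is at least the norm of either. Thus $\|F(x)\|\ge\|x\|^\beta$ if $\|x\|\le2\varrho$, and $\|F(x)\|\ge\|x\|/4$ otherwise. This gives (1).

Start at $x^0=\varrho b/(1+\hat\eta)$. A descent method applied to $M$ evaluates only points of $\mathcal B$, so it makes the same run on $F$. Now apply (19) with $k=N$. ∎

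## 4. An example with idle cuts

We now consider exact proximal steps, that is, (5) with $\sigma=0$. For convenience we take $\eta=2$. The next iterate may be any point such that
$$\|x^{k+1}-u\|\le\|y^k-u\|\qquad\text{for all }u\in C\cap K_k . \tag{26}$$
This covers (6) with any $\theta_k$. It also covers any composition of relaxed projections onto $C$, onto stored or aggregated cuts, and onto their intersections. In this section, constants depend only on $\beta$.

**Theorem 3.** *Let $\beta\ge1$. There are $a,A>0$ such that for every $N\ge1$ there exist a monotone linear map $F$ with $\|F\|\le1$, a compact convex set $C$ in dimension $O(N)$, and $x^0\in C$ with $0<d_0\le1$, for which* (1) *holds with $\delta=\infty$ and the following is true of every sequence generated by exact proximal steps with $\eta=2$ and corrections satisfying* (26).

(a) *If $\beta=1$, then $\kappa\le AN^{3/4}$ and $d_N\ge d_0/2$.*

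(b) *If $\beta>1$, then $\kappa\le A$ and $d_N\ge aN^{-p}$, with $p$ given by* (4).

Thus both parts of Theorem 1 are sharp up to constant factors, and for $\beta\ge3$ no rule of the form (26) improves the worst-case order in (3).

*Proof.* Let $m$ be the least odd integer with $m\ge15\sqrt N$, and let $n=m^2$. Index coordinates modulo $n$. Let $(Ux)_i=x_{i-1}$, and let $\mathbf 1$ be the vector of ones. Put
$$c=\cos\frac{2\pi}m,\qquad\gamma=\frac{1-c}{cm},\qquad Gx=\frac1{2c}(U^{-1}-U)x+\gamma\langle\mathbf 1,x\rangle\mathbf 1,\qquad F=\frac12G .$$
We have $8/m^2\le1-c\le20/m^2$, so $\gamma\ge8/m^3$. The map $G$ is monotone. Its two terms act on orthogonal subspaces, so $\|G\|\le\max\{1/c,\gamma n\}\le2$.

Let $b_i=\sin^2(\pi i/m)$ for $0\le i\le m$, and $b_i=0$ otherwise. Then $\langle\mathbf 1,b\rangle=m/2$ and $\|b\|^2=3m/8$. For $\epsilon\in(0,1]$ to be chosen, put
$$x^0=\epsilon b/\|b\|,\qquad C=\{x\ge0\mid\langle\mathbf 1,x\rangle\le\langle\mathbf 1,x^0\rangle,\ \|x\|\le\epsilon\}.$$
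Note that $\langle\mathbf 1,x^0\rangle^2=2m\epsilon^2/3$.

*Step 1: the trajectory.* For $1\le i\le m-1$ we have $b_{i+1}+b_{i-1}-2cb_i=1-c$. For all other $i$, $b_i=0$ and the left side is at most $(1-c)/2$. Hence
$$c^{-1}U^{-1}b-b\in Gb+N_{\Re^n_+}(b).$$
The points $\hat x^k=c^kU^kx^0$ lie in $C$, and $G$ commutes with $U$. Therefore $\hat x^k-\hat x^{k+1}\in2(F+N_C)(\hat x^{k+1})$, that is, $\hat x^{k+1}$ is the proximal point of $\hat x^k$.

The vector $b$ is a nonnegative combination of indicators of concentric intervals. So $\langle b,U^ib\rangle$ is nonincreasing for $0\le i\le n-m$, and it is even in $i$. Let $j\le k<N$, $y=\hat x^{j+1}$ and $i=k-j$. Then
$$\langle\hat x^j-y,\hat x^{k+1}-y\rangle\le\langle Gy,c^iU^iy-y\rangle=\frac{c^{i-1}}2\langle y,U^{i+1}y-U^{i-1}y\rangle+\gamma(c^i-1)\langle\mathbf 1,y\rangle^2\le0 .$$
So each proximal point satisfies all the cuts generated up to that time. Taking $u=y^k$ in (26), we see by induction that $x^k=\hat x^k$ for $k\le N$. In particular,
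$$\|x^N\|=c^N\epsilon\ge(1-20N/m^2)\,\epsilon\ge\epsilon/2. \tag{27}$$

*Step 2: the error bound.* Let $0\ne x\in C$ and $w\in(G+N_C)(x)$. Put $s=\langle\mathbf 1,x\rangle$ and $\bar x=\max_ix_i=x_{i_0}$, so that $\|x\|^2\le\bar xs$. Since $C$ has a Slater point,
$$w=\frac1{2c}(U^{-1}-U)x+h\mathbf 1-\lambda+\tau x,\qquad h\ge\gamma s,\quad\lambda\ge0,\quad\langle\lambda,x\rangle=0,\quad\tau\ge0 .$$
We have $\langle w-\tau x,x\rangle=hs\ge0$, so removing $\tau x$ does not increase $\|w\|$. We may thus assume $\tau=0$. Then
$$\gamma s^2\le hs\le\|w\|\|x\| . \tag{28}$$
We claim that also
$$\|x\|^3\le14\,s^2\|w\| . \tag{29}$$

Let $J=\lfloor2s/\bar x\rfloor$. If $J\ge n$, then $\|x\|^2\le2s^2/n$. In that case (28) gives $s^2\|w\|\ge\gamma n^2\|x\|^3/4\ge\|x\|^3$.

If $J<n$, the indices $i_0+2j$, $0\le j\le J$, are distinct because $n$ is odd. Since $(J+1)\bar x/2>s$, one of the corresponding coordinates is below $\bar x/2$. Sum the inequalities $x_{i-1}-x_{i+1}\le2(|w_i|+h)$ for $i=i_0+1,i_0+3,\dots$ until that coordinate is reached. Using (28), we get
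$$\bar x\le4\sqrt J\,\|w\|+4Jh\le(4\sqrt2+8)\,\|w\|\sqrt{s/\bar x}.$$
Since $\bar x\ge\|x\|^2/s$, this proves (29).

The product of (28) and (29) gives $14\|w\|^2\ge\gamma\|x\|^2$. Also, $s^2\le2m\epsilon^2/3$ in (29). Hence
$$10\|w\|\ge\max\big\{m^{-3/2}\|x\|,\ m^{-1}\epsilon^{-2}\|x\|^3\big\}\ge m^{-e}\epsilon^{1-\beta}\|x\|^\beta,\qquad e=\frac{\max\{7-\beta,4\}}4 . \tag{30}$$
For $\beta\le3$, the last step takes the geometric mean with weights $(3-\beta)/2$ and $(\beta-1)/2$. For $\beta>3$, it uses $\|x\|\le\epsilon$. In particular, $S=\{0\}$.

Now let $x\in C$ and $x'=P_C[x-F(x)]$. The vector $2(x-x'+F(x')-F(x))$ belongs to $(G+N_C)(x')$ and has norm at most $4R(x)$. Apply (30) at $x'$, and use $\|x\|\le\|x'\|+R(x)$ and $R(x)\le2$. This gives (1) with
$$\kappa=2^{\beta-1}\big(40\,m^e\epsilon^{\beta-1}+2^{\beta-1}\big).$$
Take $\epsilon=1$ if $\beta=1$, and $\epsilon=m^{-e/(\beta-1)}$ if $\beta>1$. Since $m$ is of order $\sqrt N$, both claims follow from (27). ∎

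Inequality (29) is a discrete variant of Nash's inequality, and $b$ is a sampled version of its extremal function on the line [5]. The exponent 3 in that inequality is the source of the threshold $\beta=3$.

## 5. Applications to specific algorithms

### 5.1. Methods without memory

For $C=\Re^n$ and the usual bounded stepsizes, Definition 1 covers the extragradient and proximal point methods, the projection-type method of [22] with identity scaling, and the separation-projection method of [21].

The order $\kappa^2$ in [19,23] cannot be improved by any descent method of the stationary form $x^{k+1}=T(x^k)$. This follows from Lemma 2 and the familiar planar rotation (cf. [8]). In the proof of Theorem 2, let $B$ consist of the single block with $\xi=\mu=2/\kappa$, where $\kappa\ge8H$. Every step of a stationary method is a first step. So it multiplies the distance by
$$\Big|1+\sum_ic_i\psi_i(\mathrm i\mu)\Big|=|1+\mathrm i\mu c(1+z)|,\qquad c\ge0,\quad|z|\le2H\mu .$$
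The minimum over real $c$ is $\cos\arg(1+z)\ge\sqrt{1-|z|^2}$. Hence $d_{k+1}^2\ge(1-16H^2\kappa^{-2})\,d_k^2$.

### 5.2. An explicit method with memory

For $\eta\in(0,1)$, the step of [24],
$$y^k=P_C[x^k-\eta F(x^k)],\qquad v^k=x^k-y^k+\eta\big(F(y^k)-F(x^k)\big),$$
satisfies (5) with $\sigma=\eta$. Thus the rates of Theorem 1 are attained with two evaluations of $F$ and one projection onto $C$ per iteration. For $C=\Re^n$, this is a descent method in the sense of Definition 1.

Each iteration also solves a quadratic program over $K_k$, whose cost is not counted here. Part (a) of Theorem 1 uses an upper estimate of $\kappa$, while part (b) does not.

### 5.3. Restarted anchoring

Let $y^k$ be the exact proximal point, and consider the Halpern iteration
$$x^{k+1}=\frac1{k+2}\,x^0+\frac{k+1}{k+2}\,(2y^k-x^k).$$
By [12], $\|x^k-y^k\|\le d_0/(k+1)$. Under (1), it therefore halves a small initial distance in $O(\kappa d_0^{1-\beta})$ steps. Restarts give $O(\kappa\log(1/\varepsilon))$ iterations for $\beta=1$, and $d_k=O(k^{-1/(\beta-1)})$ for $\beta>1$.

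This scheme is a method in the sense of Definition 1. By Theorem 2 and Corollary 1, no safeguard can turn it into a descent method while preserving these rates.

## 6. Concluding remarks

Under a Lipschitzian error bound, the best exponent of $\kappa$ is 2 for stationary descent methods and $4/3$ for descent methods with memory, while the exponent 1 is attained once descent is abandoned. Under a Hölderian error bound, corrections of the form (26) improve the worst-case order of the proximal point method exactly when $\beta<3$.

Several questions remain open. We do not know whether the factor $(\log\kappa)^{1/3}$ in Theorem 2 is needed. For $\beta>1$, the optimal exponent over all descent methods lies between $p$ and $3/(4(\beta-1))$, and we have determined it only under (26). Finally, the problems in Theorems 2 and 3 have dimension growing with $N$, and the lower bounds do not cover methods with arbitrary trial points.
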